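# Sharp Limits of Homogeneity Pursuit from Separately Fitted Sparse Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fast way to find latent groups in a panel is to fit a sparse regression to each individual and then cluster the fits. Existing guarantees require the fits to be accurate, although the method is motivated by short panels in which they are not. We determine, with exact constants, how long a Gaussian panel must be for this strategy to work. Suppose that $s=p^{\theta+o(1)}$ of the $p$ covariates are relevant in each group. For $\theta<1/2$, the best accuracy jumps from chance level to exact recovery at an explicit multiple of $s\log p$. Lasso and SCAD fits can reveal every group label while their estimation error is asymptotically that of the zero vector. For $\theta>1/2$ and two opposite groups, the threshold is an explicit multiple of $\sqrt p$ and does not depend on $s$. The lower bounds hold at every fixed signal-to-noise ratio, for all individual summaries of a given length and all clustering rules. In the two-group model with sufficiently many individuals, one reassignment pass over the raw data reduces the required length from polynomial to logarithmic.

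## 1 Introduction

The individuals in a panel often fall into a few unknown groups, each with its own coefficient vector. One can estimate the labels and coefficients jointly, or fit each individual separately and cluster the results. The second route is cheaper, runs in parallel, and does not require pooling the records. Its weakness is that each fit uses only $T$ observations, which may be far fewer than the number $p$ of covariates.

Both routes have been studied extensively. Bonhomme and Manresa (2015) minimized a joint least squares criterion. Su, Shi and Phillips (2016) introduced the Classifier-Lasso, and Wang and Zhu (2024) treated grouping and sparsity together. On the two-step side, Ke, Li and Zhang (2016), Wang, Phillips and Su (2018) and Wang and Su (2021) built partitions from preliminary individual estimates. Armacki et al. (2022) analyzed the same architecture in federated learning. These two-step guarantees rest on the accuracy of the preliminary estimates.

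Zhu, Jin and Han (2026) cluster individual SCAD fits, computed with the help of marginal correlation ranking, and then correct the labels by local search. They argue that the fits may carry grouping information even when they estimate the coefficients and supports poorly. Their theory does not reach that case. It takes the sparsity to be bounded, requires all fits to be uniformly consistent, and leaves out the local search. How poor can the fits be? Could a different individual estimator do better? Is a return to the raw data ever necessary?

We answer these questions in a Gaussian model with $N=p^{\nu+o(1)}$ individuals, sparsity $s=p^{\theta+o(1)}$, and population $R^2$ equal to $\rho^2=1-\sigma^2$.

| Input to the clustering step | Panel length for exact recovery |
|---|---|
| Separate sparse fits, $\theta<1/2$, any fixed number of groups | $2s\log p\cdot\min\Big\{\dfrac{(\sqrt{1-\theta}-\sqrt\theta)^2}{\rho^2},\dfrac{1-\theta}{\log\sigma^{-2}}\Big\}$ |
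| Separate sparse fits, $\theta>1/2$, two opposite groups | $\sqrt{2\nu p}/\rho$ |
| Separate fits and one reassignment pass, two opposite groups | at most $2\log N/\log\sigma^{-2}$ |

The first two lengths are necessary, and they are sufficient when $N\ge s^2$. The third is sufficient when $N\ge(ps)^2$. The first two follow from sharp thresholds for arbitrary individual summaries of length $B$.

The closest technical work concerns a common parameter rather than latent labels. Zhang et al. (2013), Steinhardt and Duchi (2015), Braverman et al. (2016) and Barnes, Han and Özgür (2020) bounded estimation rates under communication or memory constraints. Hadar et al. (2019) found the sharp communication cost of estimating a correlation. Amiraz, Krauthgamer and Nadler (2022) recovered a common support by voting over inaccurate thresholded lists, and left tight lower bounds open. Reeves, Xu and Zadik (2019) established an all-or-nothing threshold for one uncompressed regression at high signal-to-noise ratio; see also Joseph and Barron (2012). That threshold is the second term in our minimum.

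These results do not determine when a summary reveals an individual's label. The main difficulty is that a summary can use the joint structure of the covariates, as penalized regression does. Conditioning on all coefficients but one loses a factor $\sigma^{-2}$ in the threshold. We avoid this loss by drawing many copies of the coefficient vector from its posterior and showing that one message cannot serve them all. The general idea that nearly independent alternatives must share a communication budget appears in Dagan and Shamir (2018).

Section 2 gives the models and Section 3 the procedures. Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Models

For $i=1,\dots,N$, we observe $Y_i\in\mathbb R^T$ and $X_i\in\mathbb R^{T\times p}$ with
$$Y_i=X_i\beta_i+\epsilon_i,\qquad \beta_i=a\,u_k\quad\text{if } i\in G_k .$$
The partition $\{G_1,\dots,G_{K_0}\}$ and the sign patterns $u_k\in\{0,\pm1\}^p$ are unknown.

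A *summary of length $B$* is a statistic $M_i=g_i(X_i,Y_i,\omega)$ taking values in a set of at most $e^B$ elements. Here $\omega$ is shared randomness, independent of the data and of the unknowns. A *two-step procedure* estimates the partition from $(M_1,\dots,M_N,\omega)$. Neither step has any computational restriction, and both may use the dimensions, the sparsity and the noise level.

A *sparse fit* is an individual estimator with at most $T$ nonzero entries, each stored with $o(\log p)$ bits. Some limit on precision is needed, because one real number could encode the whole data set. Every strict local minimizer of least squares with a Lasso, SCAD or MCP penalty has at most $T$ nonzero entries. Otherwise the active columns would have a null direction, along which the objective is locally concave.

## 3 Estimation Procedure

### 3.1 Initial Estimation

Let $R_i=\|Y_i\|$, and let $Z_i=X_i^\top Y_i/R_i$ be the vector of marginal scores. Each individual reports a vector $S_i\in\{0,\pm1\}^p$ of one of three kinds.

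**(a) Screening** (Fan and Lv, 2008). Set $S_{ij}=\operatorname{sign}(Z_{ij})1\{|Z_{ij}|>\tau\}$.

**(b) Penalized regression.** Set $S_i=\operatorname{sign}(\hat\beta_i)$, where $\hat\beta_i$ minimizes
$$\frac1{2T}\|Y_i-X_iv\|^2+\sum_jp_{\lambda_i}(|v_j|),\qquad\lambda_i=\tau R_i/T,\tag{1}$$
over vectors supported on $\{j:|Z_{ij}|>\tau-1\}$. We require $p_\lambda\ge0$, $p_\lambda(0)=0$, $p_\lambda'(0+)=\lambda$, and convexity of $p_\lambda(|t|)+c_0t^2/2$ for a fixed $c_0<1$. This covers the Lasso, SCAD (Fan and Li, 2001) and MCP.

**(c) Exhaustive search.** Let $S_i$ maximize $Y_i^\top X_iv/\|X_iv\|$ over $v\in\{0,\pm1\}^p$ with $s$ nonzero entries.

If the optimizer is not unique, or $S_i$ has too many nonzero entries for the allowed length, we set $S_i=0$.

### 3.2 Clustering

Two individuals in the same group may select few common covariates, or none. We therefore learn a dissimilarity from the cross-section. Define
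$$\hat C_{jl}=\frac1N\sum_iS_{ij}S_{il}\quad(j\ne l),\qquad \hat C_{jj}=0 .$$
Let $J$ contain the covariates selected by at least $N/s$ individuals, and put
$$\Omega_{ii'}=\sum_{j,l\in J}S_{ij}\hat C_{jl}S_{i'l},\qquad d_{ii'}=1-\frac{\Omega_{ii'}}{\sqrt{\Omega_{ii}\Omega_{i'i'}}}.\tag{2}$$
Set $d_{ii'}=1$ if either diagonal term is nonpositive. We apply complete linkage clustering to $d$ and stop at $K_0$ clusters.

For two opposite groups there is a simpler rule. Let $(j_0,l_0)$ maximize $|\hat C_{jl}|$. Set $\hat u_{j_0}=1$ and
$$\hat u_l=\operatorname{sign}(\hat C_{j_0l})\,1\{|\hat C_{j_0l}|>|\hat C_{j_0l_0}|/2\}\quad(l\ne j_0).\tag{3}$$
Individual $i$ is classified by the sign of $\hat u^\top S_i$.

### 3.3 Reassignment

For two opposite groups, a *reassignment pass* gives individual $i$ whichever of $\pm a\hat u$ has the smaller residual sum of squares. This is a local search step without refitting. It revisits the raw data, so it falls outside the two-step class.

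## 4 Asymptotic Properties

### 4.1 Notation

Limits are taken as $p\to\infty$, and logarithms are natural. The *accuracy* of a partition into at most $K_0$ classes is its fraction of correct labels, maximized over relabelings. *Exact recovery* means accuracy one. Positive results hold uniformly over the parameters allowed by the assumptions.

Let $\mathcal U_s$ be the set of vectors in $\{0,\pm1\}^p$ with $s$ nonzero entries. The *block prior* on $\mathcal U_s$ takes $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates and independently chooses one uniform position and sign in each. The *Bernoulli prior* has independent coordinates, equal to each of $\pm1$ with probability $s/(2p)$.

### 4.2 Assumptions

**Assumption 1.** The entries of $X_i$ are $N(0,1)$, those of $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent. For fixed $\rho,\theta\in(0,1)$, we have $\sigma^2=1-\rho^2$, $s=p^{\theta+o(1)}$ and $a=\rho/\sqrt s$.

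**Assumption 2 (general groups).** $K_0\ge2$ is fixed and $u_k\in\mathcal U_s$. For fixed $\gamma\in(0,1)$ and $w_{\min}\in(0,1/K_0)$, we have $u_k^\top u_l\le\gamma s$ for $k\ne l$, and $|G_k|\ge w_{\min}N$.

**Assumption 3 (two opposite groups).** $K_0=2$, $u_1=-u_2=u$, and $\big|\|u\|_0-s\big|\le s^{2/3}$.

Assumption 1 is in force throughout, and $\eta\in(0,1)$ is any fixed constant. Supports may overlap under Assumption 2. All groups have the same response variance, so the labels cannot be read from $Y_i$ alone.

### 4.3 Main Results

**Theorem 1.** *Let $\theta\le b<1-\theta$ and $s\log p\le B=p^{b+o(1)}$. Define*
$$T_{\rm scr}=\frac{2(\sqrt{1-b}-\sqrt\theta)^2}{\rho^2}\,s\log p,\qquad T_{\rm dec}=\frac{2(1-\theta)}{\log\sigma^{-2}}\,s\log p,\qquad T^*=\min(T_{\rm scr},T_{\rm dec}).$$

*(i) Suppose $T\le(1-\eta)T^*$. Let $u$ follow the block prior, and let $M$ be a summary of length $B$ of an individual with coefficient $au$. Then, uniformly over summaries,*
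$$\mathrm{TV}(P_{u,M},\,P_u\otimes P_M)\to0.\tag{4}$$
*Consequently, let each $u_k$ marginally follow the block prior, and draw the labels independently and uniformly. If $N\to\infty$ at any rate, every two-step procedure has expected accuracy at most $1/K_0+o(1)$.*

*(ii) Suppose $T\ge(1+\eta)T^*$, $s^2\le N\le p^{O(1)}$, and Assumption 2 holds. Then summaries of length $B$ of type (a) or (c), clustered by (2), give exact recovery with probability tending to one.*

Independent draws of the $u_k$ satisfy Assumption 2 with probability tending to one, as does a pair $(u,-u)$. Hence $T^*$ is a sharp minimax threshold. Below it, a summary is asymptotically independent of the entire coefficient vector. In part (ii), $d_{ii'}$ tends uniformly to zero within groups and stays bounded away from zero between groups. Cutting the tree at a small fixed height therefore also recovers $K_0$.

The next result shows that ordinary penalized fits attain $T_{\rm scr}$ at $b=\theta$.

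**Theorem 2.** *Let Assumption 2 hold with $\theta<1/2$ and $s^2\le N\le p^{O(1)}$. Let $T=(2r+o(1))\rho^{-2}s\log p$ and $\tau=x\sqrt{2\log p}$, where*
$$(\sqrt{1-\theta}-\sqrt\theta)^2<r<1-\theta,\qquad \sqrt{1-\theta}<x<\min(1,\sqrt r+\sqrt\theta).$$
*With probability tending to one, the following hold for the fits of type (b), uniformly in $i$.*

1. *$\hat\beta_i$ is a strict local minimizer of (1) over all of $\mathbb R^p$. For the Lasso it is the global minimizer.*
2. *$\|\hat\beta_i-\beta_i\|/\|\beta_i\|\to1$, and $\hat\beta_i$ selects $o(s)$ relevant covariates. If $x$ is close enough to $\sqrt{1-\theta}$, its false discovery proportion tends to one.*
3. *Clustering by (2) gives exact recovery.*

This confirms the premise of Zhu, Jin and Han (2026): fits that fail at both estimation and selection can still determine every label. The tuning level lies below the universal threshold $x=1$, so the fits overselect on purpose.

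When $b+\theta>1$, the evidence comes from many slightly biased signs instead of a few large scores. The threshold then takes a different form.

**Theorem 3.** *Let $1-\theta<b<1$, $B=p^{b+o(1)}$, $B^2/(p\log p)\to\infty$, and $N=p^{\nu+o(1)}$ with $\nu>0$. For two opposite groups, define*
$$T^{**}=\frac{p\log N}{\rho^2B}.$$

*(i) Suppose $T\le(1-\eta)T^{**}$, $u$ follows the Bernoulli prior, and the labels are independent and uniform. Then every two-step procedure with summaries of length $B$ achieves exact recovery with probability tending to zero.*

*(ii) Suppose $T\ge(1+\eta)T^{**}$, $N\ge s^2$, and Assumption 3 holds. Then summaries of length $B$ of type (a), classified by (3), give exact recovery with probability tending to one.*

The prior in (i) satisfies Assumption 3 with probability tending to one. Both lower bounds remain valid if the clustering step is told the group coefficient vectors. Taking $B$ to be the length of a sparse fit gives the first two rows of the table.

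**Corollary 1.** *For procedures that cluster sparse fits, the conclusions of Theorem 1 hold with $b=\theta$ when $\theta<1/2$. When $\theta>1/2$, the conclusions of Theorem 3 hold with $T^{**}=\sqrt{2\nu p}/\rho$.*

Thus, for $\theta<1/2$ and $T_{\rm scr}\le T_{\rm dec}$, no choice of penalty, tuning rule or optimization algorithm improves on the threshold in Theorem 2.

**Proposition 1.** *Let Assumption 3 hold, with $(ps)^2\le N\le p^{O(1)}$ and $T\ge(2+\eta)\log N/\log\sigma^{-2}$. Then summaries of type (a) with at most $\log p$ nonzero entries, followed by (3) and one reassignment pass, give exact recovery with probability tending to one.*

At logarithmic panel length the fits jointly determine the group coefficients, but they cannot label the individuals who produced them. A return to the raw data is then necessary, and one pass is enough.

## 5 Conclusion

Separately fitted sparse regressions can reveal latent groups well before they are accurate, and we have located the exact point at which they stop doing so. The limit applies to all summaries of the same length. It also shows why a correction step can help greatly: revisiting the data can shorten the required panel exponentially.

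The lower bounds extend to any model class containing ours. The matching upper bounds use independent Gaussian covariates and equal coefficient magnitudes, and the branch $T_{\rm dec}$ uses exhaustive search. For $\theta>1/2$ we attain the threshold by screening, and only for two opposite groups. Sharp constants for correlated designs, for shorter summaries and on the boundary $b+\theta=1$ remain open.

## Supplementary Material

### S.1 Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-A})$ for every $A$. Constants $c,C>0$ may change between lines. We write $\phi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and tail, and $\varphi_v$ for the $N(0,vI_T)$ density. Put $\psi(\ell)=\ell\log\ell-\ell+1$. We use the variational inequality
$$E_Qf\le \mathrm{KL}(Q\|P)+\log E_Pe^f.\tag{S1}$$

Consider one individual with $\beta=au$, and drop the index $i$. Let $P_0$ be the law under which all entries of $(X,Y)$ are independent standard normal. The likelihood ratio to $P_0$ is
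$$\mathcal L_u=\varphi_{\sigma^2}(Y-aXu)/\varphi_1(Y).$$

If $u\in\mathcal U_s$, then $Y\sim N(0,I_T)$. Given $Y$, the rows of $X$ are independent $N(Y_t\beta,I-\beta\beta^\top)$. Multiply $X$ by an orthogonal matrix with first row $Y^\top/R$. This gives the row $Z^\top$ and a $(T-1)\times p$ matrix $W$. Given $Y$, these rows are independent, with
$$Z\sim N(R\beta,I-\beta\beta^\top),\qquad W_{t\cdot}\sim N(0,I-\beta\beta^\top).\tag{S2}$$
The density of $Z$ relative to $N(R\beta,I)$ is
$$h(u,Z)=\sigma^{-1}\exp\{-(\beta^\top Z-R\rho^2)^2/(2\sigma^2)\}\le\sigma^{-1}.\tag{S3}$$
Up to a factor $\sigma^{-1}$, we may therefore bound probabilities as if the $Z_j$ were independent $N(\mu u_j,1)$, where $\mu=aR$.

A procedure can ignore periods. It thus suffices to treat the largest $T$ allowed in a lower bound and the smallest allowed in an upper bound.

### S.2 Proof of Theorem 1(i)

Steps 1–3 show that $W$ does not help the summary. Steps 4–5 show that no summary of $(Y,Z)$ is informative.

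Let $\pi$ be the block prior and $n=\lfloor p/s\rfloor$. We allow $M$ to be randomized, which absorbs the $p-ns$ unused columns. Take $T=\lfloor(1-\eta)T^*\rfloor$. The event $\mathcal Y=\{|R^2/T-1|\le T^{-1/4}\}$ holds w.o.p. On it, $\mu^2=(2r+o(1))\log p$ for a constant $r>0$ with $\sqrt r+\sqrt\theta<\sqrt{1-b}$.

Fix $x$ strictly between these last two numbers. Put $\tau=x\sqrt{2\log p}$ and $q=p^{x^2-1}$. For some fixed $c_1>0$,
$$sq\le Bq\le p^{-c_1}.\tag{S4}$$
For a signed position $y=(j,e)$, with $e=\pm1$, define
$$\Lambda_y=\exp(\mu eZ_j-\mu^2/2)\,1\{eZ_j\le\tau\}/\Phi(\tau-\mu).$$
It has mean one when $Z_j\sim N(0,1)$. Since $(x-\sqrt r)^2>\theta$, we have $\Lambda_y\le p^{x^2-(x-\sqrt r)^2+o(1)}\le nq$.

Let $\bar\Lambda_l$ be the average of $\Lambda_y$ over the $2n$ signed positions in block $l$. Chernoff's bound, applied to $n-1$ null coordinates, gives
$$P(\bar\Lambda_l<1/2\mid Y)\le e^{-c/q}.\tag{S5}$$
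The same bound holds when the whole block is standard normal.

**Step 1: conditioning.** The event $\mathcal T=\{u_jZ_j\le\tau\text{ for all }j\}$ fails with probability at most $s\bar\Phi(\tau-\mu)\to0$. Given $(Y,Z)$ and $\mathcal T$, the law of $u$ is
$$\tilde\pi_Z(u)=h(u,Z)\pi_Z(u)/\bar h,\qquad \bar h=E_{\pi_Z}h .$$
Here $\pi_Z$ is the product law that chooses $y$ in each block with probability proportional to $\Lambda_y$. Changing measure to $N(R\beta,I)$ shows that $P(\mathcal T,\bar h<\delta\mid Y)\le\delta$.

Let $\mathcal G$ be the event that $\mathcal Y$ holds, all $\bar\Lambda_l\ge1/2$, and $\bar h\ge1/\log p$. Put $\tilde P=P(\cdot\mid\mathcal T\cap\mathcal G)$. Then $\mathrm{TV}(\tilde P,P)\to0$, and the law of $W$ given $(u,Y,Z)$ is unchanged. On $\mathcal G$,
$$\tilde\pi_Z\le\sigma^{-1}(\log p)\,\pi_Z,\qquad \pi_Z(\text{position $j$ is chosen})\le2q.\tag{S6}$$

In Steps 2–3, let $u^1,u^2,\dots$ be conditionally independent draws from the $\tilde P$-posterior of $u$ given $(X,Y)$. Let $H$ be the size of the intersection of the supports of $u^1$ and $u^2$.

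**Step 2: for every fixed $\alpha>0$, $H\le\alpha s$ w.o.p.** We may take $u^1=u$. The posterior weight of $u'$ is $\pi(u')\mathcal L_{u'}1_{\mathcal T}(u')/\mathcal Z$, where $\mathcal Z$ normalizes the weights. For $\zeta\in(0,1)$,
$$P(\mathcal T,\mathcal Z<e^{-\zeta T})=E_0[\mathcal Z1\{\mathcal Z<e^{-\zeta T}\}]\le e^{-\zeta T}.$$

Suppose $u'$ shares $m$ positions with $u$. Let $w$ be its restriction to $\operatorname{supp}u$, and put $v=1-\rho^2m/s$. Averaging $\mathcal L_{u'}$ over the columns outside $\operatorname{supp}u$ gives $\varphi_v(Y-aXw)/\varphi_1(Y)$. The entries of $Y-aXw$ are independent centered normal with a common variance of at least $v$.

Let $\mathcal E$ be the event that $R^2\le(1+\zeta)T$ and $\|Y-aXw\|^2\ge(1-\zeta)vT$ for all $3^s$ choices of $w$. Since $T\asymp s\log p$, it holds w.o.p. On $\mathcal E$, the averaged likelihood ratio is at most
$$v^{-T/2}e^{\zeta T}\le\sigma^{-Tm/s}e^{\zeta T}\le n^{(1-\eta/2)m}e^{\zeta T}.$$
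We used $v\ge\sigma^{2m/s}$ and $T\le(1-\eta)T_{\rm dec}$. The prior probability of sharing $m$ positions is at most $2^sn^{-m}$. Therefore
$$P(\mathcal T\cap\mathcal G)\,\tilde P(H>\alpha s)\le e^{-\zeta T}+P(\mathcal E^c)+s2^se^{2\zeta T}n^{-\eta\alpha s/2}.$$
A sufficiently small $\zeta$ proves the claim.

**Step 3: $I(u;M\mid Y,Z)\to0$ under $\tilde P$.** Let $\Delta_k$ be the divergence of the law of $(u^1,\dots,u^k)$ given $(Y,Z)$ from $\tilde\pi_Z^{\otimes k}$, averaged over $(Y,Z)$. Subadditivity of entropy gives
$$k\,I(u;M\mid Y,Z)\le I(u^1,\dots,u^k;M\mid Y,Z)+\Delta_k\le B+\Delta_k.\tag{S7}$$

Fix $(Y,Z)$. Let $L_u=\sigma^{-(T-1)}\exp\{-a^2\|Wu\|^2/(2\sigma^2)\}$ be the likelihood ratio of $W$, and put $\bar L=E_{\tilde\pi_Z}L_u$. The density of $(W,u^1,\dots,u^k)$ relative to $P_0\otimes\tilde\pi_Z^{\otimes k}$ is $\bar L^{1-k}\prod_iL_{u^i}$.

Compare this with the density $\prod_iL_{u^i}/E_0\prod_iL_{u^i}$, where $E_0$ integrates over $W$ only. Under the latter density the $u^i$ are independent with law $\tilde\pi_Z$. Data processing and $E\log\bar L\ge0$ give
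$$\Delta_k\le E\log E_0\prod_iL_{u^i}=-\frac{T-1}2E\log\det\{I+\rho^2(Q-I)\},\qquad Q_{ij}=\frac{(u^i)^\top u^j}s.$$
The eigenvalues $z$ of $\rho^2(Q-I)$ sum to zero and are at least $-\rho^2$, so they satisfy $z-\log(1+z)\le z^2/(2\sigma^2)$. Also $|Q_{12}|\le H/s$. With $\lambda_*=2T/(\sigma^2s^2)$, this yields
$$\Delta_k\le k^2\lambda_*EH^2/8.\tag{S8}$$

Since $\lambda_*s=O(\log p)$, we can fix $\alpha>0$ with $e^{\lambda_*\alpha s}\le p^{c_1/2}$. By (S6), $\pi_Z^{\otimes2}(H=m)\le(2sq)^m$. Apply (S1) to $\lambda_*H^2 1\{H\le\alpha s\}$, using $\log t\le t-1$, (S6), and (S8) with $k=2$:
$$\lambda_*E[H^21\{H\le\alpha s\}]\le\frac{\lambda_*}2EH^2+\frac{\log^2p}{\sigma^2}\sum_{m\ge1}\lambda_*m^2(2sq\,p^{c_1/2})^m .$$
By (S4) the series is of the order of its first term. Step 2 then gives $EH^2\le sq\,p^{c_1/2+o(1)}$. Taking $k=\lceil Bp^{c_1/4}\rceil$ in (S7) and (S8), we obtain
$$I(u;M\mid Y,Z)\le B/k+kq\,p^{c_1/2+o(1)}\le p^{-c_1/4+o(1)}.$$

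By Pinsker's inequality, redrawing $M$ from its conditional law given $(Y,Z)$ changes the law of $(u,M)$ by $o(1)$. Recall that $\mathrm{TV}(\tilde P,P)\to0$ and that $Y$ is independent of $u$ under $P$. It remains to prove (4) for randomized functions of $Z$, uniformly over fixed $Y\in\mathcal Y$.

**Step 4: identity covariance.** Suppose first that $Z\sim N((R+t)\beta,I)$ for a fixed real $t$, and now put $\mu=a(R+t)$. The bound $\Lambda_y\le nq$ and (S5) still hold. Conditioning on $\mathcal T$ changes the law by $o(1)$, keeps $u\sim\pi$, and keeps the blocks independent. Given $u_{(l)}=y$, the block $Z_{(l)}$ then has density $\Lambda_y$ relative to the standard normal law. The chain rule gives
$$I(u;M)\le\sum_lI(u_{(l)};M\mid Z_{(<l)}),\qquad\sum_lI(Z_{(l)};M\mid Z_{(<l)})\le B.\tag{S9}$$

We use a strong data processing argument, as in Braverman et al. (2016). Fix $Z_{(<l)}$, so that $M$ is the output of a channel with input $Z_{(l)}$. Feed this channel a standard normal input. Let $I_0$ be the resulting mutual information, and put $\ell_y(m)=E_0[\Lambda_y\mid M=m]$.

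For real $z$, convexity gives $\log E_0\exp\{z\Lambda_y/(nq)\}\le(e^z-1)/(nq)$. Optimizing (S1) over $z$ yields
$$\psi(\ell_y(m))\le nq\,\mathrm{KL}\big(P_0(Z_j\in\cdot\mid M=m)\,\|\,N(0,1)\big).$$
Divergence from a product law is at least the sum of the marginal divergences. Hence
$$I(u_{(l)};M)\le\frac1{2n}\sum_yE_0\psi(\ell_y(M))\le qI_0 .$$

For any output law $\nu_0$, we have $I_0\le E_0\mathrm{KL}(P_{M\mid Z_{(l)}}\|\nu_0)$. Take $\nu_0$ to be the equal mixture of the true law of $M$ and the uniform law. The true input density is $\bar\Lambda_l$, so (S5) gives
$$I_0\le\log2+2I(Z_{(l)};M)+Be^{-c/q}.$$
By (S9), $I(u;M)\le q(2B+s)\to0$.

**Step 5: the true covariance.** Take any sequence of responses $Y\in\mathcal Y$, summaries, and functions $\chi(m,u)\in[-1,1]$ with $E_\pi\chi(m,u)=0$ for every $m$. Let $F_p(t)=E\chi(M,u)$ when $Z\sim N((R+t)\beta,I-\beta\beta^\top)$. These functions are bounded by one and are $(\rho/\sigma)$-Lipschitz.

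Adding a standard normal variable to $t$ restores the identity covariance. Step 4 therefore gives $(F_p*\phi)(t)\to0$ for each $t$. Every locally uniform subsequential limit $F$ is bounded and satisfies $F*\phi=0$. Completeness of the normal location family forces $F=0$. By Arzelà–Ascoli, $F_p(0)\to0$, which proves (4).

**Step 6: accuracy.** Condition on $\omega$ and write $\mathbf u=(u_1,\dots,u_{K_0})$. Given $i\in G_k$, the summary $M_i$ depends on $\mathbf u$ only through $u_k$. By (4), the law of $(\mathbf u,M_i)$ is within $o(1)$ of a law that does not depend on $k$. The largest posterior label probability therefore has mean $1/K_0+o(1)$, uniformly in $i$.

Given $\mathbf u$ and all summaries, the labels are independent. For each of the $K_0!$ relabelings, the fraction of matches has conditional variance at most $1/N$. The accuracy bound follows. ∎

### S.3 Proofs of Theorem 1(ii) and Theorem 2

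All three constructions of $S$ commute with signed permutations of the covariates. Put $D=u^\top S$, and let $D'$ be the number of nonzero entries of $S$ on $\operatorname{supp}u$.

**Lemma 1.** *Let Assumption 2 hold and $s^2\le N\le p^{O(1)}$. Suppose $S$ commutes with signed permutations and, for constants $c,d>0$, w.o.p.*
$$D'=p^{d+o(1)},\qquad D\ge cD',\qquad\|S\|_0\le p^{1-c}/s.$$
*Then, with probability tending to one, $d_{ii'}=o(1)$ for all pairs in the same group, and $d_{ii'}$ is bounded away from zero for all other pairs.*

*Proof.* By symmetry, an individual selects each of its relevant covariates with probability $p^{d+o(1)}/s$. It selects each other covariate with probability at most $2p^{-c}/s$. Since $N/s\ge s$, Chernoff's bound gives $J=\bigcup_k\operatorname{supp}u_k$ w.o.p.

For $j\ne l$, symmetry also gives
$$ES_jS_l=\kappa u_ju_l,\qquad\kappa=\frac{E(D^2-D')}{s(s-1)}=\frac{p^{2d+o(1)}}{s^2},\qquad E|S_jS_l|\le\kappa p^{o(1)}.$$
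Put $w_k=|G_k|/N$. Since $N\kappa\ge p^{2d+o(1)}$, Bernstein's inequality gives $\hat C_{jl}=\kappa\{\sum_kw_ku_{kj}u_{kl}+o(1)\}$ uniformly, w.o.p.

Let $i\in G_k$ and $Q_{kl}=u_k^\top u_l/s$. Given their numbers, the correct, wrongly signed and irrelevant selections are uniformly placed. Hence w.o.p. at most $\log p$ irrelevant selections lie in $J$. Hoeffding's inequality for sampling without replacement then gives
$$u_l^\top S_i=D_iQ_{kl}+O(\sqrt{D_i'}\log p),\qquad\sum_{j\in J}|S_{ij}|=O(D_i).$$
Omitting the diagonal of $\hat C$ changes $\Omega_{ii'}$ by $O(\kappa D_i)$. Thus, for $i'\in G_{k'}$,
$$\Omega_{ii'}=\kappa D_iD_{i'}\{v_k^\top v_{k'}+o(1)\},\qquad v_k=(\sqrt{w_l}\,Q_{kl})_{l\le K_0}.$$
We have $\|v_k\|^2\ge w_{\min}$. If $v_k=tv_{k'}$ with $t>0$, coordinates $k$ and $k'$ force $Q_{kk'}=1$. Assumption 2 excludes this for $k\ne k'$. By compactness, the angles between distinct $v_k$ are bounded away from zero. ∎

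**Screening.** Let $T=(2r+o(1))\rho^{-2}s\log p$ and $\tau=x\sqrt{2\log p}$, with
$$\max(\sqrt r,\sqrt\theta)<x<\min(1,\sqrt r+\sqrt\theta).$$
Put $d=\theta-(x-\sqrt r)^2\in(0,\theta)$. By (S3) and binomial tail bounds, w.o.p., for $\tau'\in\{\tau-1,\tau,\tau+1\}$,
$$\begin{gathered}\#\{j:u_jZ_j>\tau'\}=p^{d+o(1)},\qquad\#\{j:u_jZ_j<-\tau'\}\le\log p,\\ \#\{j:u_j=0,\ |Z_j|>\tau'\}=p^{1-x^2+o(1)}.\end{gathered}\tag{S10}$$
So Lemma 1 applies to type (a).

If $T^*=T_{\rm scr}$, decrease $\eta$ until $r=(1+\eta)(\sqrt{1-b}-\sqrt\theta)^2<1-b$, and take $x$ slightly above $\sqrt{1-b}$. The list then has at most $p^{b-c}$ entries, so it fits in length $B$.

**Exhaustive search.** Suppose instead that $T^*=T_{\rm dec}$. The cosine between $Xu$ and $Y$ is $\rho+o(1)$ w.o.p. Fix a small $\alpha>0$, and put $\rho_1=\rho-\alpha$ and $k_1=\rho_1/\sqrt{1-\rho_1^2}$.

Let $v\in\mathcal U_s$ satisfy $u^\top v\le\alpha s$. Then $Xv$ is a positive multiple of $tY+G$, where $t\le\alpha/\sigma$ and $G\sim N(0,I_T)$ is independent of $Y$. Split $G$ into its coordinate $G_1$ along $Y$ and the remainder $G_\perp$. On $\{R\le2\sqrt T\}$, a cosine of at least $\rho_1$ requires $G_1\ge k_1\|G_\perp\|-2\alpha\sqrt T/\sigma$.

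For $y,z\ge0$ we have $(y-z)_+^2\ge(1-\alpha)y^2-z^2/\alpha$. The last event therefore has probability at most
$$e^{2\alpha T/\sigma^2}\{1+(1-\alpha)k_1^2\}^{-(T-1)/2}.$$
As $\alpha\to0$, its exponential rate tends to that of $\sigma^T$. Also $|\mathcal U_s|=\sigma^{-(1+o(1))T_{\rm dec}}\le e^B$. For small $\alpha$, a union bound gives $D>\alpha s$ w.o.p. Since $\theta<1/2$, Lemma 1 applies with $d=\theta$. This proves Theorem 1(ii). ∎

**Proof of Theorem 2.** Let $A=\{j:|Z_j|>\tau-1\}$. By (S10), w.o.p. $|A|\le Tp^{-c}$, and so $\|\beta_A\|\to0$. Also $\max_j|Z_j|\le\log p$ w.o.p. Since $W$ is independent of $A$, the standard singular value bound for Gaussian matrices gives
$$\lambda_{\min}(X_A^\top X_A)\ge\lambda_{\min}(W_A^\top W_A)=(1-o(1))T\quad\text{w.o.p.}$$
Thus (1) is strictly convex on vectors supported on $A$.

Fix $j\le p$. Let $F=A\setminus\{j\}$, and let $v$ minimize (1) over vectors supported on $F$. Comparison with zero gives $\|Xv\|^2\le2RZ_F^\top v_F$. Hence $\|Xv\|\le3\|Z_A\|\le\sqrt T p^{-c}$. The same bound holds for $X\hat\beta$, so $\|\hat\beta\|\to0$.

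The vector $v$ is a function of $(Y,Z,W_F)$. Given these, $W_j$ is normal with covariance at most $I$ and mean $-\beta_jW_F\beta_F/(1-\|\beta_F\|^2)$. This mean has norm $O(\sqrt{\log p})$ w.o.p. Therefore, w.o.p. and uniformly in $j$,
$$X_j^\top(Y-Xv)=RZ_j-Z_jZ^\top v-W_j^\top Wv=RZ_j+O(\|Xv\|\log p)=R\{Z_j+o(1)\}.\tag{S11}$$

For $j\notin A$ we have $v=\hat\beta$, and (S11) is strictly below $T\lambda=R\tau$ in absolute value. This proves the first claim.

For $j\in A$, convexity shows that $\hat\beta_j\ne0$ exactly when (S11) exceeds $R\tau$ in absolute value, and the two then have the same sign. So the support of $\hat\beta$ lies between $\{j:|Z_j|>\tau+1\}$ and $A$, and its signs agree with those of $Z$. Now (S10) and Lemma 1 prove the other claims. The false discovery proportion tends to one when $1-x^2>d$, which holds for $x$ near $\sqrt{1-\theta}$. ∎

### S.4 Proof of Theorem 3(i)

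Take $T=\lfloor(1-\eta)T^{**}\rfloor$ and put
$$\mathcal I=\rho^2TB/p=(1-\eta+o(1))\log N.$$
The hypotheses give $p^c\le T\le sp^{-c}$, $T=o(B)$ and $sB\ge p^{1+c}$. Let $\pi$ be the Bernoulli prior. Condition on $\omega$, so that $M$ is deterministic. For messages of positive probability, define $f_m(u)=P(M=m\mid u)/P(M=m)$.

We show that $\log f_m$ changes slowly with $u$, and deduce that $f_m$ is rarely much smaller than $e^{-\mathcal I}$. For $j\notin\operatorname{supp}u$, with $\mathbf e_j$ the $j$th unit vector, put
$$L_{j\pm}=\exp\Big\{\pm\frac{aX_j^\top\epsilon}{\sigma^2}-\frac{a^2\|X_j\|^2}{2\sigma^2}\Big\},\qquad\ell_{j\pm}(m,u)=\frac{f_m(u\pm\mathbf e_j)}{f_m(u)}=E[L_{j\pm}\mid M=m,u].$$
Let $\Psi(\ell)=(\ell-1)^2$ for $\ell\ge1$ and $\Psi(\ell)=\log^2\ell$ for $\ell<1$. Define
$$V(m,u)=\frac s{2p}\sum_{j\notin\operatorname{supp}u}\sum_\pm\Psi(\ell_{j\pm}).$$

**Lemma 2.** *Uniformly over summaries, $EV^2\le p^{O(1)}$. For every fixed $\zeta>0$, $V(M,u)\le(2+\zeta)\mathcal I$ w.o.p.*

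*Proof.* The function $\Psi$ is convex and $E\Psi(L_{j\pm})^2=O(1)$, so Jensen's inequality gives the moment bound.

If a variable has a polynomially bounded second moment, a deterministic w.o.p. bound passes to its conditional expectation, up to an additive $p^{-A}$ for any $A$. Hence $\max|\ell_{j\pm}-1|=o(1)$ w.o.p., and $V=(1+o(1))\frac s{2p}\|\ell-1\|^2$.

Let $v(m,u)$ be a unit vector in the direction of $\ell-1$. By the same principle, it suffices to prove that, for every $\zeta>0$,
$$\langle v(M,u),L-1\rangle\le(2+C\zeta)\,a\sqrt{TB}\quad\text{w.o.p.}\tag{S12}$$
Put $g_j=v_{j+}-v_{j-}$ off the support of $u$, and $g_j=0$ on it. Then $\|g\|^2\le2$. With $\xi=\epsilon-\sigma^2Y$ and $r_{j\pm}=L_{j\pm}-1\mp aX_j^\top\epsilon/\sigma^2$, the left side of (S12) is
$$a\,g^\top X^\top Y+\langle v,r\rangle+\frac a{\sigma^2}\,g^\top X^\top\xi .$$

*First term.* Condition on $u$, $\epsilon$ and the relevant columns. The other columns are independent standard normal. For fixed $m$, the variable $g(m,u)^\top X^\top Y$ is centered normal with variance at most $2R^2$. A union bound over the $e^B$ messages bounds the first term by $(2+\zeta)a\sqrt{TB}$ w.o.p.

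*Second term.* Under the same conditioning, the pairs $r_{j\pm}$ are independent across $j$. W.o.p. they are all bounded by $Ca^2T\log^2p$. Their conditional mean is
$$(1+a^2/\sigma^2)^{-T/2}\exp\Big\{\frac{a^2\|\epsilon\|^2}{2\sigma^2(\sigma^2+a^2)}\Big\}-1=O(a^2\sqrt T\log p)\quad\text{w.o.p.}$$
Truncation at the stated bound changes this mean by less than any power of $1/p$. Hoeffding's inequality and a union bound over messages give, w.o.p.,
$$|\langle v,r\rangle|\le Ca^2\sqrt{pT}\log p+Ca^2T\sqrt B\log^2p=o(a\sqrt{TB}).$$

*Third term.* Regard $\xi=\rho^2Y-aXu$ as a function of $u$ and the data. Let $\mathcal F(u)$ be the event
$$g(M,u)^\top X^\top\xi>\zeta\sqrt{TB},\qquad R^2\le2T,\qquad\|\xi\|^2\le T.$$
The last two conditions hold w.o.p., so it suffices to show $P(\mathcal F)\le e^{-cT}$. Fix an integer $k>24/\zeta^2$. By Jensen's inequality,
$$P(\mathcal F)^k\le E_{\pi^{\otimes k}}E_0\prod_{i=1}^k\mathcal L_{u^i}1_{\mathcal F(u^i)}.\tag{S13}$$
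The integrand is at most $e^{CkT}$. Let $\Gamma$ be the Gram matrix of the vectors $au^i$. Let $\Pi_m$ be the projection onto the span of $g(m,u^1),\dots,g(m,u^k)$. We bound the contributions of three events to (S13).

1. *$\|\Gamma-\rho^2I\|>\delta$, for a fixed $\delta>0$.* This has probability at most $e^{-cs}$, and $T=o(s)$.
2. *$\|X\Pi_m\|_F^2>6B$ for some $m$.* Under $P_0$ each squared norm is chi-squared with at most $kT$ degrees of freedom. The probability is at most $e^B2^{kT/2}e^{-3B/2}$, and $T=o(B)$.
3. *$\|\Gamma-\rho^2I\|\le\delta$, and $|\langle\xi^i,\xi^j\rangle|>T/k$ for some $i\ne j$.* For a single period, let $F(\Gamma,t)=E_0[\exp(t\xi^i\xi^j)\prod_l\mathcal L_{u^l}]$. At $\Gamma=\rho^2I$, the weight $\prod_l\mathcal L_{u^l}$ is a probability density under which the $\xi^l$ are independent $N(0,\sigma^2\rho^2)$. Thus $F(\rho^2I,t)=1+O(t^2)$. As a nondegenerate Gaussian integral in $k+1$ variables, $F$ is continuous near $(\rho^2I,0)$. Choose $t>0$ and then $\delta$ so that $F(\Gamma,\pm t)e^{-t/k}\le e^{-c}$. Markov's inequality bounds this contribution by $k^2e^{-cT}$.

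Outside these events the integrand vanishes. Otherwise, with $g^i=g(M,u^i)$,
$$k\zeta\sqrt{TB}<\Big\langle X\Pi_M,\sum_i\xi^i(g^i)^\top\Big\rangle\le\sqrt{6B}\,\sqrt{4kT},$$
contrary to the choice of $k$. This proves (S12). ∎

We now apply Herbst's argument (Ledoux, 2001), with an entropy bound of the kind used by Wu (2000). Fix a small $\zeta>0$. Put $\delta_0=e^{-3\mathcal I}$ and $G=f_m+\delta_0$. For $j\notin\operatorname{supp}u$, let
$$\partial_{j\pm}=\log\frac{G(u\pm\mathbf e_j)}{G(u)}=\log\Big\{1+\frac{f_m}G(\ell_{j\pm}-1)\Big\}.$$
Then $\partial^2e^{\max(\partial,0)}\le(f_m/G)^2\Psi(\ell)$. For $\ell\ge1$ this follows from $ze^{z/2}\le e^z-1$. For $\ell<1$ it follows from concavity of the logarithm.

Write $\mathrm{Ent}(F)=EF\log F-EF\log EF$. Under a product law, $\mathrm{Ent}$ is at most the sum of the expected one-coordinate entropies. Also $\mathrm{Ent}(F)\le F_0\,E\psi(F/F_0)$ for any constant $F_0>0$. In coordinate $j$, take $F_0$ to be the value at $u_j=0$, and use $\psi(e^z)\le z^2e^{\max(z,0)}/2$. For $0<t\le1$ this gives
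$$\mathrm{Ent}_\pi(G^t)\le\frac{t^2}{2(1-s/p)}E_\pi\big[G^t(f_m/G)^2V\big].$$

By Lemma 2, $E[V1\{V>(2+\zeta)\mathcal I\}]$ is smaller than any power of $1/p$. Hence, outside a set of messages of probability $o(1)$,
$$E_\pi[f_mV1\{V>(2+\zeta)\mathcal I\}]\le\delta_0^2.$$
We have $G^t(f_m/G)^2\le f_m/\delta_0$ and $G^t\ge\delta_0$. Every remaining message therefore satisfies
$$\mathrm{Ent}_\pi(G^t)\le t^2(1+\zeta)\mathcal I\,E_\pi G^t\qquad(0<t\le1).$$

This says that $t^{-1}\log E_\pi G^t$ has derivative at most $(1+\zeta)\mathcal I$. Since $E_\pi G\ge1$, integration gives $E_\pi\log G\ge-(1+\zeta)\mathcal I$. Letting $t\to0$ in the entropy bound gives $\mathrm{Var}_\pi(\log G)\le2(1+\zeta)\mathcal I$. By Chebyshev's inequality, $f_m(u)\ge e^{-(1+3\zeta)\mathcal I}$ with $\pi$-probability $1-o(1)$.

The prior is symmetric. Thus, with $\pi$-probability $1-o(1)$, the Bayes error for individual $i$ given $u$ satisfies
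$$e_i(u)=\frac12\sum_mP(M_i=m)\min\{f_m(u),f_m(-u)\}\ge\frac14e^{-(1+3\zeta)\mathcal I}.$$
This holds uniformly in $i$ and $\omega$. For small $\zeta$, it follows that $\sum_ie_i(u)\to\infty$ in probability. Given $u$, the individuals are independent. Allowing for the two labelings, the probability of exact recovery is at most $2E\prod_i\{1-e_i(u)\}\to0$. ∎

### S.5 Proofs of Theorem 3(ii), Corollary 1 and Proposition 1

Under Assumption 3, rescaling $Y$ restores (S2). It changes $s$ and $\rho$ by factors $1+o(1)$ and leaves $S$ unchanged. Define $\tau$ by $2\bar\Phi(\tau)=m/p$, where $1\le m\le p^{1-c}$. Then $\tau^2\sim2\log(p/m)$ and $\phi(\tau)\sim\tau m/(2p)$.

**Estimating $u$.** Suppose $T\to\infty$ and $T\le sp^{-c}$, so that $\mu\tau=o(1)$ w.o.p. By symmetry, $E\hat C_{jl}=\kappa u_ju_l$ for $j\ne l$ and a scalar $\kappa$. For relevant $j$ and $l$, given $Y$, the pair $(u_jZ_j,u_lZ_l)$ has means $\mu$, variances $1-a^2$ and covariance $-a^2$.

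If the covariance were zero, the mean of $u_ju_lS_jS_l$ would be $(4+o(1))\mu^2\phi(\tau)^2$. By Gaussian integration by parts, its derivative in the covariance is the sum of the joint density at the four points $(\pm\tau,\pm\tau)$. This sum is $O(\phi(\tau)^2)$. Averaging over $Y$ gives
$$\kappa=(4+o(1))a^2T\phi(\tau)^2,\qquad\max_{j\ne l}E|S_jS_l|=O(m^2/p^2).$$
Bernstein's inequality gives $\max_{j\ne l}|\hat C_{jl}-\kappa u_ju_l|=o_P(\kappa)$, provided
$$\frac N{\log p}\Big(\frac{m\tau^2T}{ps}\Big)^2\to\infty.\tag{S14}$$
In that case (3) returns $\hat u=\pm u$ with probability tending to one.

**Proof of Theorem 3(ii).** Take $T=\lceil(1+\eta)T^{**}\rceil$, and choose $m\le p/e$ with $m\log(p/m)=(1-\zeta)B$. W.o.p. the list has $(1+o(1))m$ entries, so it fits in length $B$. Condition (S14) holds because $m\tau^2T/p\asymp\log p$ and $N\ge s^2$.

Put $q_\pm=\bar\Phi(\tau\mp\mu)$. W.o.p. $R^2=(1+o(1))T$, and then (S3) and Chernoff's bound give
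$$P(u^\top S\le0\mid Y)\le\sigma^{-1}\exp\{-s(\sqrt{q_+}-\sqrt{q_-})^2\}.$$
Moreover,
$$s(\sqrt{q_+}-\sqrt{q_-})^2\sim s\mu^2\tau^2\bar\Phi(\tau)\sim(1-\zeta)\rho^2TB/p\sim(1-\zeta)(1+\eta)\log N.$$
For small $\zeta$, a union bound over individuals completes the proof. ∎

**Proof of Corollary 1.** A sparse fit is a summary of length $T\log(ep/T)+o(T\log p)$.

For $\theta<1/2$, apply Theorem 1 with $B=s\log^3p$. The summaries used in part (ii) have at most $s\le T$ nonzero entries w.o.p.

For $\theta>1/2$, put $T_0=\sqrt{2\nu p}/\rho$ and apply Theorem 3 with $B=\frac12T_0\log p$. Then $T^{**}\sim T_0$. When $T\le(1-\eta)T_0$, every sparse fit has length at most $B$. The lists used in part (ii) have $(1-\zeta+o(1))T_0\le T$ entries. ∎

**Proof of Proposition 1.** We may assume $T\asymp\log p$. Take $m=1$. Each list has at most $\log p$ entries w.o.p., and (S14) holds because $N\ge(ps)^2$. Hence $\hat u=\pm u$ with probability tending to one.

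On that event, individual $i$ is wrongly assigned only if $Y_i^\top X_i\beta_i\le0$. This has probability at most
$$E\exp\{-\|X_i\beta_i\|^2/(2\sigma^2)\}=(1+\|\beta_i\|^2/\sigma^2)^{-T/2}=\sigma^{(1+o(1))T}=o(1/N).$$
A union bound completes the proof. ∎

## References

- Amiraz, C., Krauthgamer, R. and Nadler, B. (2022). Distributed sparse normal means estimation with sublinear communication. *Information and Inference*. arXiv:2102.03060.
- Armacki, A., Bajovic, D., Jakovetic, D. and Kar, S. (2022). A one-shot framework for distributed clustered learning in heterogeneous environments. arXiv:2209.10866.
- Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research* 21.
- Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.
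- Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. *COLT*.
- Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96.
- Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society B* 70.
- Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.
- Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Transactions on Information Theory* 58.
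- Ke, Y., Li, J. and Zhang, W. (2016). Structure identification in panel data analysis. *Annals of Statistics* 44.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
- Steinhardt, J. and Duchi, J. (2015). Minimax rates for memory-bounded sparse linear regression. *COLT*.
- Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica* 84.
- Wang, W., Phillips, P. C. B. and Su, L. (2018). Homogeneity pursuit in panel data models: theory and application. *Journal of Applied Econometrics* 33.
- Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. *Journal of Econometrics* 220.
- Wang, W. and Zhu, Z. (2024). Homogeneity and sparsity analysis for high-dimensional panel data models. *Journal of Business & Economic Statistics* 42.
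- Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields* 118.
- Zhang, Y., Duchi, J., Jordan, M. I. and Wainwright, M. J. (2013). Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*.
- Zhu, J., Jin, X. and Han, Y. (2026). Homogeneity pursuit of panel data with sparsity. arXiv:2610.40193.
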